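\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\D}{\mathrm{D}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\set}{\mathcal{O}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\Id}{\mathrm{Id}}

\title{\Large\bf Evans--Krylov estimates for controlled modulated diffusion processes with arbitrarily large jump rates}
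\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2cm}

\begin{abstract}
\noindent We consider a non-degenerate diffusion modulated by a finite Markov chain whose generator is chosen by a controller, and we ask which interior estimates for the value function survive when the jump rates are arbitrarily large. Suppose first that switching is free. If the admissible generators have equivalent graph norms, we prove a $C^{2,\alpha}$ estimate whose constant depends on the number of states but not on the size of the rates. This covers every uncontrolled constant generator. For a fixed family of generators sped up by a common factor, the condition is also necessary. For constant generators and Lipschitz coefficients we prove a second $C^{2,\alpha}$ estimate, independent of the number of states as well, at each state where the chain spends a definite proportion of its time under all controls. It rests on an Evans--Krylov theorem for second order Bellman operators with arbitrary L\'evy measures of bounded second moment. Finally, for the mixed singular/switching problem with $C^2$ data, we find the sharp dependence of the Hessian bound on the occupation of the states.
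\end{abstract}

\section{Introduction and main results}

The aim of this paper is to determine how the regularity of the value function of a controlled modulated diffusion depends on the generator of the modulating chain. Kelbert and Moreno-Franco \cite{KM22} introduced a problem in which the controller replaces one generator by another, and they showed that its value function is locally in $W^{2,\infty}$. Their Hessian bound is read off from the equation, where the coupling between the states is a term of the size of the jump rates. The same is true of the usual estimates for controlled switching diffusions; see, e.g., \cite{GAM,PR}.

In many applications the rates are of very different orders. The reserve of a firm, for instance, may react both to market conditions that change within a day and to a business cycle that lasts for years; see \cite{YZ} for such models. The optimal volatility is a function of the Hessian of the value function, so an estimate that deteriorates with the fastest rate says little about the optimal policy.

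A large coupling is not a term of lower order. If the controller acts on a fast chain, he chooses in effect among averages of the diffusion matrices, and a semilinear system behaves like a fully nonlinear equation. He may also be able to make an almost instantaneous irreversible decision, which produces an obstacle problem or a corner in the value function. We show that the regularity theorem of Evans and Krylov \cite{Ev82,Kr82} holds uniformly in the rates when decisions of this kind are excluded. We are not aware of earlier estimates of this type.

\subsection{Model formulation}

Let $\set\subset\R^d$ be open and bounded, let $\II=\{1,\dots,n\}$ be the set of states, and let $\MM=\{1,\dots,m\}$ be the set of regimes. For each $\ell\in\MM$, let $Q_\ell(x)=(q_\ell(x;\iota,\kappa))_{\iota,\kappa\in\II}$ be a generator matrix: its off-diagonal entries are non-negative and its rows add up to zero. Given an adapted regime process $J$, the chain $I$ jumps from $\iota$ to $\kappa$ at rate $q_{J_t}(X_t;\iota,\kappa)$, and
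\[
\der X_t=-b_{J_t,I_t}(X_t)\,\der t+\sigma_{J_t,I_t}(X_t)\,\der W_t-\mathbf{n}_t\,\der\zeta_t .
\]
Here $W$ is a Brownian motion and $(\mathbf n,\zeta)$ is a singular control, with $|\mathbf n|=1$ and $\zeta$ non-decreasing. The controller pays a running cost $h$, a cost $g$ per unit of $\zeta$, a cost $\vartheta_{\ell,\ell'}$ for each switch from $\ell$ to $\ell'$, and a terminal cost $f$ when $X$ leaves $\set$. The discount rate is $c$. With $a=\frac12\sigma\sigma^{\mathrm T}$, define for $v:\set\to\R^n$
\[
\mathcal L_{\ell,\iota}v=\tr[a_{\ell,\iota}\D^2v_\iota]-\langle b_{\ell,\iota},\D v_\iota\rangle+(Q_\ell v)_\iota .
\]
If switching is free and there is no singular control, the value function does not depend on the initial regime. Its Hamilton--Jacobi--Bellman (HJB) system is
\begin{equation}\label{B}
\min_{\ell\in\MM}\{\mathcal L_{\ell,\iota}u-c_{\ell,\iota}u_\iota+h_{\ell,\iota}\}=0\quad\text{in }\set,\qquad\iota\in\II .
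\end{equation}
For the mixed problem of \cite{KM22} (see also \cite{KM20}) the unknowns are $u_\ell=(u_{\ell,\iota})_{\iota\in\II}$, and
\begin{equation}\label{S}
\max\Big\{c_{\ell,\iota}u_{\ell,\iota}-\mathcal L_{\ell,\iota}u_\ell-h_{\ell,\iota},\ |\D u_{\ell,\iota}|-g_{\ell,\iota},\ u_{\ell,\iota}-\min_{\ell'\ne\ell}\{u_{\ell',\iota}+\vartheta_{\ell,\ell'}\}\Big\}=0 .
\end{equation}
When $c\ge0$, the supremum norm of either value function is bounded independently of the generators. We therefore look for interior estimates in terms of this norm.

Our results differ from the existing literature in two respects.
\begin{enumerate}[label=(\roman*)]
\item The Harnack and H\"older estimates for cooperative systems in \cite{BS} depend on a bound for the coupling. Results on fast switching, such as those in \cite{MT,YZ}, give convergence for a prescribed dependence of the rates on a small parameter. Here we bound second derivatives, and we prescribe no time scales.
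\item Observed in only one state of the chain, $X$ is a jump diffusion whose L\'evy measure is controlled and may concentrate at any scale. The nonlocal Evans--Krylov theorems in \cite{CS,Se} concern kernels comparable to a stable kernel, and the theory of second order integro-differential equations in \cite{MZ} concerns kernels dominated by a single L\'evy kernel. Neither condition is available here, and Proposition \ref{PT} uses neither.
\end{enumerate}

\subsection{Assumptions and main results}

We write $|\cdot|$ for the maximum norm on $\R^n$, the Euclidean norm on $\R^d$ and the operator norm on $d\times d$ matrices. The H\"older seminorm is $[\,\cdot\,]_\alpha$, and $B_r$ is the open ball of radius $r$ centred at the origin.

A \emph{selection} is a map $\beta:\II\to\MM$. It defines the generator $Q^\beta$ whose row $\iota$ is row $\iota$ of $Q_{\beta(\iota)}$. Let $\QQ(x)$ be the convex hull of the matrices $Q^\beta(x)$.

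\subsubsection*{Assumptions}
{\it
\begin{enumerate}[label=(H\arabic*),ref=H\arabic*]
\item\label{h1} There are constants $0<\theta\le\Lambda$ such that $\theta\,\Id\le a_{\ell,\iota}\le\Lambda\,\Id$.
\item\label{h2} The $C^{0,\alpha}$ norms of $a,b,c$ are at most $\Lambda$. There is $K\ge1$ such that, for all $x,y\in\set$ and $v\in\R^n$,
\begin{align}
|Q'v|&\le K(|Qv|+|v|)&&\text{for }Q,Q'\in\QQ(x),\label{G1}\\
|(Q_\ell(x)-Q_\ell(y))v|&\le K|x-y|^\alpha(|Q_\ell(x)v|+|v|)&&\text{for }\ell\in\MM.\label{G2}
\end{align}
\item\label{h3} The matrices $Q_\ell$ do not depend on $x$, and the $C^{0,1}$ norms of $a,b,c$ are at most $\Lambda$.
\item\label{h4} The matrices $Q_\ell$ do not depend on $x$, the $C^2$ norms of $a,b,c,g,h$ are at most $\Lambda$, and $\vartheta_{\ell,\ell'}\ge0$.
\end{enumerate}}

Condition \eqref{G1} says that the admissible generators have equivalent graph norms. It does not restrict their size. In both of the following examples \eqref{G1}--\eqref{G2} hold with $K=K(n,\Lambda)$; see Subsection \ref{app3}.
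\begin{enumerate}[label=(E\arabic*),ref=E\arabic*]
\item\label{e1} $Q_\ell=G_\ell\overline Q+\widetilde Q_\ell$. Here $\overline Q$ is an \emph{arbitrary} constant generator, $G_\ell$ is diagonal with entries at least $1/\Lambda$, and the entries of $G_\ell$ and $\widetilde Q_\ell$ have $C^{0,\alpha}$ norms at most $\Lambda$.
\item\label{e2} $q_\ell(x;\iota,\kappa)=\gamma_\ell(x;\iota,\kappa)\,\omega(\iota,\kappa)$ for $\kappa\neq\iota$. Here $\omega\ge0$ is an \emph{arbitrary} symmetric matrix, $\gamma_\ell\ge1/\Lambda$, and $\|\gamma_\ell\|_{C^{0,\alpha}}\le\Lambda$.
\end{enumerate}

We use the scalar Evans--Krylov theorem in the form of \cite[Theorem 6.6]{CC}. There is $\alpha_0=\alpha_0(d,\theta,\Lambda)\in(0,1)$ with the following property. If $F$ is concave and $\theta\tr N\le F(M+N)-F(M)\le\Lambda\tr N$ for $N\ge0$, then every viscosity solution of $F(\D^2w)=0$ in $B_{1/2}$ satisfies
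\begin{equation}\label{EK}
\|w\|_{C^{2,\alpha_0}(B_{1/4})}\le C(d,\theta,\Lambda)\,(\|w\|_\infty+|F(0)|).
\end{equation}
Put $\HH=\max_{\ell,\iota}[h_{\ell,\iota}]_\alpha+\max_\iota\|\min_\ell h_{\ell,\iota}\|_\infty$, and let $\set'\Subset\set$.

\begin{teor}\label{T1}
Let $0<\alpha<\alpha_0$, and assume \eqref{h1} and \eqref{h2}. Every solution $u\in C^{2,\alpha}_{\rm loc}(\set)$ of \eqref{B} satisfies
\begin{equation}\label{est}
\|u\|_{C^{2,\alpha}(\set')}+\max_\ell\|Q_\ell u\|_{C^{0,\alpha}(\set')}\le C(\|u\|_\infty+\HH),
\end{equation}
where $C$ depends only on $d,\theta,\Lambda,\alpha,n,K,\set,\set'$.
\end{teor}

Thus a family of solutions with bounded $\|u\|_\infty+\HH$ is precompact in $C^2_{\rm loc}$, however its rates tend to infinity within \eqref{h2}. For chains with one time scale, the hypothesis on the generators is exactly the right one.

\begin{teor}\label{T2}
Let $Q_1,\dots,Q_m$ be constant generators and let $0<\alpha<\alpha_0$. Consider \eqref{B} in $\set=B_1$ with $a=\Id$, $b=0$, $c=0$ and the generators $tQ_\ell$, $t\geq1$. The following statements are equivalent.
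\begin{enumerate}[label=(\alph*)]
\item All the matrices $Q^\beta$ have the same kernel.
\item The generators $tQ_\ell$ satisfy \eqref{G1} with $K$ independent of $t$.
\item For each $\set'\Subset B_1$, \eqref{est} holds for all running costs $h$, with $C$ independent of $t$.
\end{enumerate}
\end{teor}

Condition (a) means that the controller cannot alter the absorption probabilities of the chain. It holds, for example, if each $Q^\beta$ has only one recurrent class, even if this class varies with $\beta$.

The next estimate needs neither \eqref{G1} nor a bound on the number of states. For constant generators, define
\[
\rho(\iota)=\min_\beta\,(\Id-Q^\beta)^{-1}(\iota,\iota)=\min_\beta\,\E^\beta_\iota\int_0^\infty \mathrm e^{-t}\,\mathbf 1_{\{I_t=\iota\}}\,\der t .
\]
If $\pi$ is an invariant law of $Q^\beta$, then $(\Id-Q^\beta)^{-1}(\iota,\iota)\ge\pi(\iota)$. So $\rho(\iota)$ need not be small when the rates are large.

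\begin{teor}\label{T3}
Assume \eqref{h1} and \eqref{h3}, and let $\iota$ be a state with $\rho(\iota)\ge\rho_0>0$. There is $\alpha_1=\alpha_1(d,\theta,\Lambda,\rho_0)\in(0,\frac12]$ such that, for $0<\alpha\le\alpha_1$, every solution $u\in C^{2,\alpha}_{\rm loc}(\set)$ of \eqref{B} satisfies
\[
\|u_\iota\|_{C^{2,\alpha}(\set')}\le C\Big(\|u\|_\infty+\max_{\ell,\kappa}[h_{\ell,\kappa}]_\alpha\Big),
\]
where $C$ depends only on $d,\theta,\Lambda,\rho_0,\alpha,\set,\set'$.
\end{teor}

This will follow from a result on jump diffusions. Let $\LL=\LL(\theta,\Gamma)$ be the class of translation invariant operators
\[
L\phi(x)=\tr[a\D^2\phi(x)]+\int\big[\phi(x+y)-\phi(x)-\langle\D\phi(x),y\rangle\big]\,\nu(\der y),
\]
where $a\ge\theta\,\Id$, $\nu$ is a non-negative measure, and $\tr a+\int|y|^2\nu(\der y)\le\Gamma$. Write $\delta_zU=U(\cdot+z)-U$.

\begin{prop}\label{PT}
There is $\alpha_*=\alpha_*(d,\theta,\Gamma)\in(0,\frac12]$ with the following property. Let $0<\alpha\le\alpha_*$, $H\geq0$, and let $U\in C^2(\R^d)$ with $[\D^2U]_\alpha<\infty$. Suppose that for each $x\in\R^d$ and $\epsilon>0$ there is $L\in\LL$ such that
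\begin{equation}\label{P}
L(\delta_zU)(x)\ge-H|z|^\alpha-\epsilon\quad\text{for all }z\in\R^d .
\end{equation}
Then $[\D^2U]_\alpha\le C(d,\theta,\Gamma,\alpha)H$.
\end{prop}

For instance, \eqref{P} holds if $U$ has a bounded Hessian and solves $\inf_j\{L_jU+h_j\}=0$, for an arbitrary family $L_j\in\LL$ with $[h_j]_\alpha\le H$.

For the mixed problem \eqref{S} the Hessian is in general discontinuous, and the question is its size. Let $\psi_\varepsilon(s)=\psi(s/\varepsilon)$, where $\psi$ is smooth, convex and non-decreasing, vanishes for $s\le0$, and equals $s-1$ for $s\ge2$. For $\varepsilon,\delta\in(0,1)$, the penalized system is
\begin{equation}\label{pen}
c_{\ell,\iota}u_{\ell,\iota}-\mathcal L_{\ell,\iota}u_\ell+\psi_\varepsilon(|\D u_{\ell,\iota}|^2-g_{\ell,\iota}^2)+\sum_{\ell'\ne\ell}\psi_\delta(u_{\ell,\iota}-u_{\ell',\iota}-\vartheta_{\ell,\ell'})=h_{\ell,\iota}.
\end{equation}
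Under the hypotheses of \cite[Theorem 1.2]{KM22}, the value function is a uniform limit of $C^4$ solutions of \eqref{pen}, which lie between $0$ and $\max\{\sup f,\sup h/c\}$. So the next theorem applies to it.

\begin{teor}\label{T4}
Assume \eqref{h1} and \eqref{h4}. Let $u$ be a $C^4$ solution of \eqref{pen} bounded by $\Lambda$, or a locally uniform limit of such solutions as $\varepsilon,\delta$ vary. Put $R_\ell=(\Id-Q_\ell)^{-1}$. For all $\ell$ and $\iota$,
\begin{gather}
\D^2u_{\ell,\iota}\le C\,\Id\quad\text{and}\quad\sum_\kappa R_\ell(\iota,\kappa)|\D^2u_{\ell,\kappa}|\le C\quad\text{a.e. in }\set',\label{s1}\\
\sum_\kappa R_\ell(\iota,\kappa)\int_{\set'}|\D^2u_{\ell,\kappa}|^2\,\der x\le C,\label{s2}
\end{gather}
where $C$ depends only on $d,\theta,\Lambda,\set,\set'$. In particular, $|\D^2u_{\ell,\iota}|\le C/R_\ell(\iota,\iota)$. Already for $d=m=1$ and $n=2$, this order is attained and the exponent $2$ in \eqref{s2} cannot be increased.
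\end{teor}

\begin{rem}
The constants in Theorems \ref{T1} and \ref{T3} come from compactness arguments. In particular, we make no claim about the growth in $n$ of the constant in \eqref{est}. A long chain can imitate coefficients that are merely measurable in time, a situation singled out in \cite{DKL} and not treated here.
\end{rem}

The paper is arranged as follows. In Section \ref{sec2} we prove Theorems \ref{T1} and \ref{T2}. The idea is that the singular values of one generator mark the only scales at which the system is not close to decoupled scalar equations. In Section \ref{sec3} we prove Proposition \ref{PT} and deduce Theorem \ref{T3} by replacing the excursions of the chain with jumps of $X$. Theorem \ref{T4} is proved in Section \ref{sec4}, and the auxiliary lemmas in the appendix. The letter $C$ denotes constants with the dependence allowed in the statement being proved.

\section{Separation of scales and proofs of Theorems \ref{T1} and \ref{T2}}\label{sec2}

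We start with a H\"older estimate that requires nothing of the generators. It is proved in Subsection \ref{app1} by the method of Ishii and Lions \cite{IL}.

\begin{lema}\label{LH}
Assume \eqref{h1} and \eqref{h3}. Let $u\in C^2(\overline B_1)$ solve \eqref{B}, with $|u|\le1$ and $\osc h_{\ell,\iota}\le2$. Then $[u]_{1/2,B_{3/4}}\le C(d,\theta,\Lambda)$.
\end{lema}

We shall often use that $(Qv)_\iota\le0$ when $Q$ is a generator and $v_\iota=\max_\kappa v_\kappa$. We need two more facts about constant generators and numbers $y_{\ell,\iota}$. First, for $s>0$ the equation
\begin{equation}\label{F1}
z_\iota=\min_\ell\{s(Q_\ell z)_\iota+y_{\ell,\iota}\},\qquad\iota\in\II,
\end{equation}
has the unique solution $z=\min_\beta(\Id-sQ^\beta)^{-1}y^\beta$, where $y^\beta_\iota=y_{\beta(\iota),\iota}$. This is discounted dynamic programming for a finite chain \cite[Chapter 6]{Pu}. The matrices $(\Id-sQ^\beta)^{-1}$ are stochastic, and the maximum principle gives $|z|\le\max_\iota|\min_\ell y_{\ell,\iota}|$. Second, for each $v\in\R^n$ there is $Q\in\QQ$ such that
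\begin{equation}\label{F2}
(Qv)_\iota=\min_\ell\{(Q_\ell v)_\iota+y_{\ell,\iota}\}-\min_\ell y_{\ell,\iota},\qquad\iota\in\II,
\end{equation}
because the right side lies between $\min_\ell(Q_\ell v)_\iota$ and $\max_\ell(Q_\ell v)_\iota$.

\subsection{Constant coefficients}

Consider the system
\begin{equation}\label{M}
\min_\ell\{\tr[a_{\ell,\iota}\D^2w_\iota]+(Q_\ell w)_\iota+h_{\ell,\iota}(x)\}=0\quad\text{in }B_1,
\end{equation}
where $a_{\ell,\iota}$ and $Q_\ell$ are constant and \eqref{h1} holds. We use the polynomial approximation scheme of Caffarelli \cite[Chapter 8]{CC}, the compactness method of Avellaneda and Lin \cite{AL}, and perturbed test functions \cite{Ev89}. The aggregation of the states of a fast chain into classes is a classical idea; see \cite{YZ}.

\begin{lema}\label{Lstep}
Let $0<\alpha<\alpha_0$. There are $\lambda\in(0,\frac14)$, $\eta\in(0,1)$ and $C_1$, depending only on $d,\theta,\Lambda,\alpha,n,K$, with the following property. Let $w\in C^2(\overline B_1)$ solve \eqref{M}, and suppose that
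\[
|w|\le1,\qquad\osc h_{\ell,\iota}\le\eta,\qquad|Q'v|\le K(|Qv|+\eta|v|)\quad\text{for }Q,Q'\in\QQ,\ v\in\R^n.
\]
Suppose also that $Q_1$ has no singular value in $[\eta,1/\eta]$. Let $S$ be the span of the right singular vectors of $Q_1$ with singular values below $\eta$. Then there is an $\R^n$-valued polynomial $P$ of degree at most two such that $|w-P|\le\lambda^{2+\alpha}$ in $B_\lambda$, and
\[
\partial_eP(x)\in S,\quad|\partial_eP(x)|\le C_1\qquad\text{for }|x|\le1,\ |e|=1 .
\]
\end{lema}

\begin{proof}
The constants $\lambda$ and $C_1$ are specified in Step 5. Suppose that the conclusion fails for a sequence of systems with solutions $w^k$, spaces $S_k$ and parameters $\eta_k\to0$. We omit the index $k$ on $a$, $Q$, $\QQ$ and $h$, and we pass to subsequences freely. Put $h^0_{\ell,\iota}=h_{\ell,\iota}(0)$ and $s_k=\sqrt{\eta_k}$.

\emph{Step 1. Normalization.} Let $B_r(x_0)\subset B_1$ and $s>0$. By \eqref{F1}, there is $z$ with
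\begin{equation}\label{z}
z_\iota=w^k_\iota(x_0)+s\min_\ell\{(Q_\ell z)_\iota+h^0_{\ell,\iota}\}.
\end{equation}
We claim that
\begin{equation}\label{zw}
|z-w^k(x_0)|\le\max_\iota\osc_{B_r(x_0)}w^k_\iota+(6d\Lambda+1)sr^{-2}.
\end{equation}
Since $\osc w^k_\iota\le2$, the function $w^k_\iota(x)-z_\iota-3r^{-2}|x-x_0|^2$ attains its maximum over $\overline B_r(x_0)\times\II$ at some $(\bar x,\iota)$ with $\bar x$ interior. There $\D^2w^k_\iota\le6r^{-2}\Id$ and $(Q_\ell w^k)_\iota\le(Q_\ell z)_\iota$ for all $\ell$. So \eqref{M} and \eqref{z} give
\[
0\le6d\Lambda r^{-2}+1+(z_\iota-w^k_\iota(x_0))/s.
\]
Since $w^k_\kappa(x_0)-z_\kappa\le w^k_\iota(\bar x)-z_\iota$ for all $\kappa$, one half of \eqref{zw} follows. The other half is symmetric.

Take $x_0=0$ and $s=r=1$, and replace $w^k$ by $w^k-z$ and $h_{\ell,\iota}$ by $h_{\ell,\iota}+(Q_\ell z)_\iota$. This changes neither the oscillations nor the conclusion to be proved, and \eqref{zw} remains valid. Now
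\[
|w^k|\le C_0,\qquad|\min_\ell h^0_{\ell,\iota}|\le C_0,\qquad C_0=C_0(d,\Lambda).
\]
By Lemma \ref{LH}, $w^k\to w$ uniformly on $B_{3/4}$. The orthogonal projections onto $S_k$ converge to the projection onto a subspace $S$.

\emph{Step 2. Structure of $S$.} The following two properties hold.
\begin{enumerate}[label=(\roman*)]
\item If $v^k\to v$ and $\min_{Q\in\QQ}|Qv^k|\le C/s_k$, then $v\in S$. Indeed, $|Q_1v^k|\le C/s_k$, so the component of $v^k$ orthogonal to $S_k$ has size at most $C\eta_k/s_k$, which tends to zero.
\item Each $v\in S$ is a limit of vectors $v^k\in S_k$, and these satisfy $\max_{Q\in\QQ}|Qv^k|\le C\eta_k|v^k|$.
\end{enumerate}
The stochastic matrices $\Pi_k=(\Id-s_kQ_1)^{-1}$ converge to a stochastic matrix $\Pi$. We have $\Pi_k-\Id=s_kQ_1\Pi_k=s_k\Pi_kQ_1$. Hence the range of $\Pi$ lies in $S$ by (i), and $\Pi v=v$ on $S$ by (ii). Thus $S=\{v:\Pi v=v\}$.

Consequently, the probabilities $\chi^1,\dots,\chi^p$ of absorption in the recurrent classes of $\Pi$ form a basis of $S$. These vectors are non-negative, their sum is $\mathbf 1$, and the sets $E_j=\{\iota:\chi^j_\iota=1\}$ are not empty. Every $v\in S$ has a constant value $v^{(j)}$ on $E_j$, and $v=\sum_jv^{(j)}\chi^j$.

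\emph{Step 3. The limit takes values in $S$.} Fix $x_0\in B_{1/2}$, and let $z^k$ solve \eqref{z} with $s=s_k$. By \eqref{zw} with $r=s_k^{1/4}$, $z^k\to w(x_0)$. By \eqref{z} and \eqref{F2}, $|Qz^k|\le C/s_k$ for some $Q\in\QQ$. So $w(x_0)\in S$ by (i).

\emph{Step 4. The limit equations.} For a symmetric matrix $M$, let $F^k(M)\in\R^n$ solve
\begin{equation}\label{cell}
F^k_\iota(M)=\min_\ell\{\tr[a_{\ell,\iota}M]+s_k(Q_\ell F^k(M))_\iota+h^0_{\ell,\iota}\}.
\end{equation}
By the formula following \eqref{F1}, each $F^k_\iota$ is a minimum of functions $\tr[\bar aM]+\bar h$ with $\theta\,\Id\le\bar a\le\Lambda\,\Id$, and $|F^k(0)|\le C_0$. So $F^k\to F$ locally uniformly, and the components of $F$ are operators to which \eqref{EK} applies. By \eqref{F2} and (i), $F(M)\in S$.

We claim that $F^{(j)}(\D^2w^{(j)})=0$ in $B_{1/2}$ in the viscosity sense. Let $\varphi$ be a quadratic polynomial with Hessian $M$, such that $w^{(j)}-\varphi$ has a strict maximum over a small closed ball at its centre $x_0$. We have $|w_\iota-w^{(j)}|\le2C_0(1-\chi^j_\iota)$. Hence, with $v=3C_0(\mathbf1-\chi^j)\in S$, the function $w_\iota(x)-\varphi(x)-v_\iota$ attains its maximum exactly on $\{x_0\}\times E_j$.

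Take $v^k\to v$ as in (ii). For large $k$, the function
\[
w^k_\iota(x)-\varphi(x)-v^k_\iota-s_kF^k_\iota(M)
\]
attains its maximum at an interior point and at some $\iota\in E_j$. There $\D^2w^k_\iota\le M$, and $(Q_\ell w^k)_\iota\le s_k(Q_\ell F^k(M))_\iota+C\eta_k$ for all $\ell$. By \eqref{M} and \eqref{cell}, $0\le F^k_\iota(M)+C\eta_k$. Therefore $F^{(j)}(M)\ge0$. Minima are treated in the same way, with $-v$ in place of $v$.

\emph{Step 5. Conclusion.} By \eqref{EK}, $w=\sum_jw^{(j)}\chi^j$ is bounded in $C^{2,\alpha_0}(B_{1/4})$. So its Taylor polynomial $P$ at $0$ satisfies $|w-P|\le C_2|x|^{2+\alpha_0}$ in $B_{1/4}$ and $|\partial_eP|\le C_2$ in $B_1$, with $C_2=C_2(d,\theta,\Lambda)$. Moreover, $P$ takes values in $S$. Fix $\lambda$ with $C_2\lambda^{\alpha_0-\alpha}\le\frac12$, and put $C_1=C_2+1$. For large $k$, the projection of $P$ onto $S_k$ has all the required properties, a contradiction.
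\end{proof}

\begin{prop}\label{Pconst}
Let $0<\alpha<\alpha_0$, and assume \eqref{h1} and \eqref{G1}. If $u\in C^2(\overline B_1)$ solves \eqref{M}, then
\[
\|u\|_{C^{2,\alpha}(B_{1/2})}\le C(d,\theta,\Lambda,\alpha,n,K)\Big(\|u\|_\infty+\max_{\ell,\iota}[h_{\ell,\iota}]_\alpha\Big).
\]
\end{prop}

\begin{proof}
Assume that the last factor is at most $1$. Fix $\eta'\in(0,\eta]$ so small that
\begin{equation}\label{eta}
\tfrac14\eta+K(\sqrt n+1)C_1\eta'\le\tfrac14\eta\lambda^{\alpha-1}.
\end{equation}
Put $r_k=\lambda^k/2$. Call $k\ge0$ \emph{good} if $r_k^2\le\eta'$ and $r_k^2Q_1$ has no singular value in $[\eta',1/\eta']$. Since $Q_1$ has $n$ singular values, at most
\[
N_0=(n+1)(1+\log\eta'/\log\lambda)
\]
indices are not good, whatever the rates are.

Fix $x_0\in B_{1/2}$. We construct polynomials $P_k$ of degree at most two and numbers $A_k\ge8/\eta$ such that, in $B_{r_k}(x_0)$ and for all $\ell$ and $|e|=1$,
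\begin{equation}\label{ind}
|u-P_k|\le A_kr_k^{2+\alpha},\qquad|Q_\ell\,\partial_eP_k|\le\tfrac14\eta A_kr_k^{\alpha-1}.
\end{equation}
Start with $P_0=0$ and $A_0=8/\eta$. If $k$ is not good, take $P_{k+1}=P_k$ and $A_{k+1}=\lambda^{-2-\alpha}A_k$.

If $k$ is good, consider $w(y)=(u-P_k)(x_0+r_ky)/(A_kr_k^{2+\alpha})$. It solves \eqref{M} with the generators $r_k^2Q_\ell$ and the costs
\[
\big(h_{\ell,\iota}+\tr[a_{\ell,\iota}\D^2P_{k,\iota}]+(Q_\ell P_k)_\iota\big)(x_0+r_ky)\big/(A_kr_k^\alpha).
\]
By \eqref{ind}, their oscillation is at most $2/A_k+\eta/2\le\eta$. Lemma \ref{Lstep} gives a polynomial $P$. Since $\partial_eP$ lies in the span of singular vectors with singular values below $\eta'$, \eqref{G1} yields $|r_k^2Q_\ell\,\partial_eP|\le K(\sqrt n+1)C_1\eta'$ in $B_1$. Put $A_{k+1}=A_k$ and
\[
P_{k+1}(x)=P_k(x)+A_kr_k^{2+\alpha}P\big((x-x_0)/r_k\big).
\]
Then \eqref{ind} holds for $k+1$, by the lemma and \eqref{eta}.

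Therefore $A_k\le8\eta^{-1}\lambda^{-(2+\alpha)N_0}$ for all $k$. So on every ball $B_r(x_0)$ with $x_0\in B_{1/2}$ and $r\le\frac12$, $u$ is within $Cr^{2+\alpha}$ of a quadratic polynomial. Campanato's characterization of $C^{2,\alpha}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Let $B=B_r(x_0)\Subset\set$ with $r\le\frac12$. Put $N=\|u\|_{C^2(B)}+\HH$ and $N'=[\D^2u]_{\alpha,B}$. By \eqref{B}, \eqref{F2} and \eqref{G1},
\begin{equation}\label{q1}
|Q_\ell(x)u(x)|\le CN\quad\text{for }x\in B.
\end{equation}
For $x,x'\in B$, apply \eqref{F2} to the generators $Q_\ell(x)$, the vector $v=u(x)-u(x')$ and the numbers
\[
y_{\ell,\iota}=(\mathcal L_{\ell,\iota}u-c_{\ell,\iota}u_\iota+h_{\ell,\iota})(x)-(Q_\ell(x)v)_\iota .
\]
By \eqref{G2} and \eqref{q1}, $y_{\ell,\iota}$ differs from $(\mathcal L_{\ell,\iota}u-c_{\ell,\iota}u_\iota+h_{\ell,\iota})(x')$ by at most $C(N+N')|x-x'|^\alpha$. The equations at $x$ and $x'$, together with \eqref{G1}, now give
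\begin{equation}\label{q2}
|Q_\ell(x)(u(x)-u(x'))|\le C(N+N')|x-x'|^\alpha .
\end{equation}

The increment of $(Q_\ell-Q_\ell(x_0))u$ from $x'$ to $x$ is
\[
(Q_\ell(x)-Q_\ell(x'))u(x')+(Q_\ell(x)-Q_\ell(x_0))(u(x)-u(x')).
\]
By \eqref{G2}, \eqref{q1} and \eqref{q2}, its size is at most $C(N+r^\alpha N')|x-x'|^\alpha$. Hence $u$ solves in $B$ a system of the form \eqref{M}, with $a$ and $Q$ frozen at $x_0$, whose costs have H\"older seminorms at most $C(N+r^\alpha N')$.

Condition \eqref{G1} is preserved when the generators are multiplied by $r^2\le1$. So Proposition \ref{Pconst} may be rescaled to $B$. With the interpolation inequality $\|u\|_{C^2(B)}\le Cr^\alpha N'+Cr^{-2}\|u\|_\infty$, it gives
\[
[\D^2u]_{\alpha,B_{r/2}(x_0)}\le Cr^\alpha[\D^2u]_{\alpha,B_r(x_0)}+Cr^{-2-\alpha}(\|u\|_\infty+\HH).
\]
For small $r$, the first term is absorbed by means of weighted interior seminorms, as in the proof of \cite[Theorem 6.2]{GT}. This bounds $u$ in $C^{2,\alpha}$ on compact subsets. The bound for $Q_\ell u$ follows from \eqref{G2}, \eqref{q1} and \eqref{q2}.
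\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
(a)$\Rightarrow$(b). Let $S$ be the common kernel and let $Q\in\QQ$. Then $S\subset\ker Q$. Write $Q$ as a convex combination in which some $Q^\beta$ has positive weight. Each recurrent class of $Q$ is closed for $Q^\beta$, so it contains a recurrent class of $Q^\beta$. The dimension of the kernel of a generator is the number of its recurrent classes, and hence $\ker Q=S$. By compactness, $|Qv|$ is comparable to $\operatorname{dist}(v,S)$ uniformly in $Q\in\QQ$. This gives (b).

(b)$\Rightarrow$(c). This is Theorem \ref{T1}.

(c)$\Rightarrow$(a). Suppose that (a) fails. Changing a selection at one state at a time, we find generators $Q=Q^\beta$ and $Q'=Q^{\beta'}$ that differ only in one row $\iota$, and a vector $v$ with $Qv=0$ and $(Q'v)_\iota=1$. Every invariant law $\pi'$ of $Q'$ satisfies $\pi'(\iota)=\pi'Q'v=0$, so $\iota$ is transient for $Q'$.

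Let $p_\kappa$ be the probability of reaching $\iota$ from $\kappa$, with $p_\iota=1$. It is the same for both chains, and
\[
(Qp)_\kappa=0\ \ (\kappa\ne\iota),\qquad(Qp)_\iota=-\gamma\le0,\qquad(Q'p)_\iota=-\gamma'<0 .
\]
Our solutions will depend on one variable $x\in(-1,1)$. With $\varphi(x)=x^2-\frac14$, consider
\begin{equation}\label{ode}
w_\kappa''+t(Qw)_\kappa=0\ \ (\kappa\ne\iota),\qquad w_\iota''+t\min\{(Qw)_\iota,(Q'w)_\iota+\varphi\}=0,\qquad w(\pm1)=0.
\end{equation}
This system is cooperative, and $0$ is a supersolution. If $l$ is an affine minorant of $\Psi=\min\{0,\varphi/\gamma'\}$ on $[-1,1]$, then $lp$ is a subsolution. By monotone iteration and comparison, there is a solution $w^t\in C^{2,1}$ with $lp\le w^t\le0$ for all such $l$.

The function $u^t=w^t+\varphi v$ solves \eqref{B} if $h_{\ell,\kappa}=-2v_\kappa$ for $\ell\in\{\beta(\kappa),\beta'(\kappa)\}$, and $h_{\ell,\kappa}$ is a sufficiently large constant otherwise. Both $\|u^t\|_\infty$ and $\HH$ are bounded in $t$. By (c), $w^t\to w$ in $C^2_{\rm loc}$ along a sequence $t\to\infty$.

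The limit vanishes where $p_\kappa=0$, and $(Qw)_\kappa=0$ for $\kappa\ne\iota$. Hence $w=w_\iota p$, and \eqref{ode} gives
\[
\min\{-\gamma w_\iota,\ \varphi-\gamma'w_\iota\}=0 .
\]
If $\gamma>0$, then $w_\iota=\Psi$, which is not $C^1$. If $\gamma=0$, then $\iota$ is recurrent for $Q$. Let $\pi$ be the invariant law of its class, on which $p=1$. By \eqref{ode}, $\pi w^t$ is convex, and so is its limit $w_\iota$. Since $l\le w_\iota\le\Psi$ for every affine minorant $l$, $w_\iota$ is the convex envelope of $\Psi$. Its second derivative jumps at $\pm(1-\sqrt3/2)$. Both cases contradict $w\in C^2$.
\end{proof}

\begin{rem}
The case $\gamma=0$ occurs for two states, if the controller may either stay in the first or jump at rate $t$ to the second, which is absorbing. So in Theorem \ref{T3} it is not enough that \emph{one} selection keeps the chain in $\iota$.
\end{rem}

\section{Jump diffusions and proof of Theorem \ref{T3}}\label{sec3}

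The class $\LL$ is invariant under dilations, and it satisfies a weak Harnack inequality. The proof is in Subsection \ref{app2}.

\begin{lema}\label{LW}
There are $C,\epsilon_0>0$, depending only on $d,\theta,\Gamma$, with the following property. Let $v\ge0$ be continuous on $\R^d$ and $C^2$ in $B_{4R}$, and let $\eta>0$. Suppose that $\inf_{L\in\LL}Lv\le\eta R^{-2}$ in $B_{4R}$ and that $\inf_{B_R}v\le\eta$. Then
\[
|\{v>t\eta\}\cap B_R|\le Ct^{-\epsilon_0}|B_R|\quad\text{for }t>0.
\]
\end{lema}

\subsection{Proof of Proposition \ref{PT}}

As in \cite[Chapter 6]{CC}, the weak Harnack inequality forces the Hessian to concentrate near a maximal matrix. As in \cite{Se}, we argue by blow-up. The difficulty is that $\nu$ may be carried by the small set where the Hessian has not concentrated. We avoid it by taking the operator from a point where the solution is touched by a flat paraboloid.

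\begin{proof}
Suppose that no constant works for a sequence of exponents $\alpha_k\to0$, with $\alpha_k\le\frac12$. Define $t_k$ by $t_k^{\alpha_k}=1/k$. Adding a quadratic polynomial to $U$ does not affect \eqref{P}. So, after a translation, a dilation and a normalization, we obtain functions $U_k$ that satisfy \eqref{P} with $H_k\le t_k^2/k$, vanish to second order at $0$, and have
\begin{equation}\label{nondeg}
[\D^2U_k]_{\alpha_k}=1,\qquad\D^2U_k(0)=0,\qquad\max_{\overline B_1}|\D^2U_k|\ge\tfrac12 .
\end{equation}
In particular, $|\D^2U_k(x)|\le|x|^{\alpha_k}$. Along a subsequence, $U_k\to U$ in $C^1_{\rm loc}$, with $|\D^2U|\le1$ a.e. By the Arzel\`a--Ascoli theorem we may also assume that, for each integer $R$,
\[
\max_{\overline B_R}\partial_{ee}U_k\longrightarrow\mu_R(e)\in[0,1]\quad\text{uniformly over unit vectors }e.
\]
Let $\mu(e)$ be the increasing limit of $\mu_R(e)$ as $R\to\infty$.

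\emph{Step 1. Concentration.} Fix $e$ and $\eta\in(0,1)$. Put
\[
w_k=t_k^{-2}(\delta_{t_ke}U_k+\delta_{-t_ke}U_k),\qquad v_k=(\mu(e)+\eta-w_k)^+.
\]
Then $|w_k-\partial_{ee}U_k|\le1/k$, and $\sup_LLw_k\ge-2/k$ by \eqref{P}.

Let $R\geq1$ and $R'\ge8R$. For large $k$, the function $v_k-(\mu(e)+\eta-w_k)$ vanishes on $B_{R'}$, and elsewhere it lies between $0$ and $1+|x|^{1/2}$. Hence
\[
\inf_LLv_k\le2/k+C(R')^{-3/2}\quad\text{in }B_{4R}.
\]
If $R$ is large, then $\inf_{B_R}v_k\le2\eta$ for all large $k$. Since $R'$ is arbitrary, Lemma \ref{LW} applies for large $k$ and gives $|\{v_k>\sqrt\eta\}\cap B_R|\le C\eta^{\epsilon_0/2}|B_R|$.

Also $0<v_k\le4$ on $B_R$ for large $k$, so the mean of $v_k$ over $B_R$ is at most $\sqrt\eta+C\eta^{\epsilon_0/2}$. By weak lower semicontinuity, the mean of $|\mu(e)-\partial_{ee}U|$ over $B_R$ tends to zero as $R\to\infty$.

By polarization, there is a matrix $M$ such that $\mu(e)=\langle Me,e\rangle$ for all $e$, and the mean of $|\D^2U-M|$ over $B_R$ tends to zero. Put $V_k=U_k-\frac12\langle Mx,x\rangle$ and $V=\lim V_k$. The functions $R^{-2}V(R\,\cdot)$ vanish to first order at $0$, and their Hessians are bounded and tend to zero in $L^1_{\rm loc}$. This and the definition of $\mu$ give
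\begin{equation}\label{conc}
V(x)=o(|x|^2)\ \text{ as }|x|\to\infty,\qquad\D^2V_k\le o(1)\,\Id\ \text{ locally uniformly as }k\to\infty .
\end{equation}

\emph{Step 2. A pointwise bound.} Fix $\eta>0$, and choose $R_0\ge1$ such that $V+\eta|x|^2\ge1$ outside $B_{R_0}$. Let $R\ge R_0$. For large $k$, the function $V_k+\eta|x|^2$ attains its minimum over $\overline B_{2R}$ at some $x_k\in B_{R_0}$.

Let $L$ be given by \eqref{P} at $x_k$, with $\epsilon=1/k$. Write $L=L'+L''$, where $L''$ contains the jumps with $|y|>R$. Since $x_k$ is a minimum point,
\[
L'V_k(x_k)\ge-2\eta\Gamma .
\]
Let $x\in\overline B_1$ and $z=x-x_k$, so that $|z|\le2R_0$. By \eqref{nondeg}, the gradient of $\delta_zV_k$ changes by at most $|z||y|^{\alpha_k}$ over a distance $|y|$. Therefore
\[
|L''(\delta_zV_k)(x_k)|\le|z|\int_{|y|>R}|y|^{1+\alpha_k}\nu(\der y)\le2\Gamma R_0R^{-1/2}.
\]
Since $L'(\delta_zV_k)(x_k)=L'V_k(x)-L'V_k(x_k)$, \eqref{P} yields
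\[
L'V_k(x)\ge-2\eta\Gamma-2\Gamma R_0R^{-1/2}-o(1).
\]
On the other hand, \eqref{conc} and $a\ge\theta\,\Id$ give $L'V_k(x)\le-\theta|\D^2V_k(x)|+o(1)$. Both error terms are uniform in $x\in\overline B_1$.

Let $k\to\infty$, then $R\to\infty$, and then $\eta\to0$. It follows that $\D^2U_k\to M$ uniformly on $\overline B_1$, which contradicts \eqref{nondeg}.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Let $\tau$ be the hitting time of $\iota$. For a generator $Q$ and $s>0$, decomposition at the first jump gives
\[
(\Id-sQ)^{-1}(\iota,\iota)=\Big(1+\sum_{\kappa\ne\iota}q(\iota,\kappa)\,\E_\kappa\int_0^\tau\mathrm e^{-t/s}\,\der t\Big)^{-1}.
\]
So slowing down the chain does not decrease $\rho(\iota)$. By covering and dilation, we may thus assume that $u\in C^{2,\alpha}(\overline B_1)$ and $\|u\|_\infty+\max[h_{\ell,\kappa}]_\alpha\le1$, and estimate $u_\iota$ in $B_{1/4}$. Since $\alpha\le\frac12$, Lemma \ref{LH} bounds the $C^{0,\alpha}(B_{3/4})$ seminorms of all the functions $u_\kappa$ and $h_{\ell,\kappa}-c_{\ell,\kappa}u_\kappa$.

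Fix $\frac14\le s<s'\le\frac12$, and put $r=(s'-s)/10$ and $N=1+\|u_\iota\|_{C^2(B_{s'})}$.

\begin{lema}\label{LE}
There is $\Gamma=\Gamma(d,\theta,\Lambda,\rho_0)$ with the following property. For each $x\in B_{s+2r}$ and $\epsilon>0$ there is $L\in\LL(\theta,\Gamma)$, whose measure is carried by $\overline B_r$, such that
\[
L(\delta_zu_\iota)(x)\ge-CNr^{-2}|z|^\alpha-\epsilon\quad\text{for }|z|\le r .
\]
\end{lema}

\begin{proof}
Write $\phi=\delta_zu$, with $z\ne0$. Extend the coefficients to $\R^d$ with the same bounds, and take $\sigma=\sqrt{2a}$, which is Lipschitz.

\emph{Step 1. Excursions.} Fix $\kappa\ne\iota$ and $\epsilon'>0$, and start $(X,I)$ at $(x,\kappa)$. Put
\[
Y=X-x,\qquad\hat\tau=\tau\wedge1\wedge\inf\{t:|Y_t|\ge r\},\qquad T_\kappa=\E[\tau\wedge1].
\]
Until time $\hat\tau$, reset $J$ to a minimizer in \eqref{B} at each jump of $I$ and at each point of a fine time grid. Keep $J$ fixed afterwards. The expressions in braces in \eqref{B} are uniformly continuous. So, if the grid is fine enough, the expected integral over $[0,\hat\tau]$ of the one with $\ell=J_t$ is at most $\epsilon'$. Note that this integrand is non-negative.

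Let $\nu_\kappa$ be the law of $Y_{\hat\tau}$. It does not depend on $z$, and
\begin{equation}\label{mom1}
|\E Y_{\hat\tau}|+\E\sup_{t\le\hat\tau}|Y_t|^2\le C(d,\Lambda)T_\kappa .
\end{equation}
Let $X'=X+z+Z$ solve the same stochastic equation from $x+z$, with the same $W$, $I$ and $J$. The coefficients of $Z$ are bounded by $C|z+Z|$. Since $\hat\tau\le1$, the inequalities of Doob and Gronwall give
\begin{equation}\label{mom2}
\E\sup_{t\le\hat\tau}|Z_t|^2\le C|z|^2T_\kappa .
\end{equation}
Let $\tau^*=\hat\tau\wedge\inf\{t:|Z_t|\ge r\}$. By \eqref{mom1} and \eqref{mom2},
\begin{equation}\label{mom3}
\Pro[\tau^*<\tau]\le Cr^{-2}T_\kappa,\qquad|\E Z_{\tau^*}|\le C|z|T_\kappa .
\end{equation}

\emph{Step 2. Comparison of the two paths.} The rates do not depend on the position, so Dynkin's formula applies to $(X',I)$ as well as to $(X,I)$. We use \eqref{B} along $X'$ and the choice of $J$ along $X$. Since $|z+Z|^\alpha\le2|z|^\alpha(1+|Z|^2/|z|^2)$, we obtain
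\[
\phi_\kappa(x)\le\E\big[u_{I_{\tau^*}}(X'_{\tau^*})-u_{I_{\tau^*}}(X_{\tau^*})\big]+C|z|^\alpha T_\kappa+\epsilon'.
\]
We now make four changes on the right side. By \eqref{mom1}--\eqref{mom3}, each of them costs at most $CNr^{-2}|z|^\alpha T_\kappa$.
\begin{enumerate}[label=(\roman*)]
\item Replace $I_{\tau^*}$ by $\iota$. The error is at most $C\,\E[|z+Z_{\tau^*}|^\alpha;\tau^*<\tau]$.
\item Replace $X'_{\tau^*}$ by $X_{\tau^*}+z$. Here we use that, at time $\tau^*$,
\[
|u_\iota(X')-u_\iota(X+z)-\langle\D u_\iota(x+z),Z\rangle|\le CN(|Y|+|Z|)|Z|.
\]
\item Replace the resulting term $\phi_\iota(X_{\tau^*})$ by $\phi_\iota(X_{\hat\tau})$. The error is at most $CN|z|\,\Pro[\tau^*<\hat\tau]$.
\item Subtract $\langle\D\phi_\iota(x),\E Y_{\hat\tau}\rangle$, where $|\D\phi_\iota(x)|\le CN|z|$.
\end{enumerate}
The result is
\begin{equation}\label{exc}
\phi_\kappa(x)-\phi_\iota(x)\le\int\big[\phi_\iota(x+y)-\phi_\iota(x)-\langle\D\phi_\iota(x),y\rangle\big]\nu_\kappa(\der y)+CNr^{-2}|z|^\alpha T_\kappa+\epsilon'.
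\end{equation}

\emph{Step 3. Summation.} Let $\ell$ be a minimizer in \eqref{B} at $(x,\iota)$, and put $q_\kappa=q_\ell(\iota,\kappa)$. Comparing the equations at $x+z$ and at $x$ gives
\begin{equation}\label{ati}
\tr[a_{\ell,\iota}(x)\D^2\phi_\iota(x)]+\sum_{\kappa\ne\iota}q_\kappa(\phi_\kappa(x)-\phi_\iota(x))\ge-CN|z|^\alpha .
\end{equation}
By \eqref{F1}, the vector $G=\min_\beta(\Id-Q^\beta)^{-1}\mathbf1_{\{\iota\}}$ satisfies $G_\iota=\rho(\iota)$ and $G\le Q_{\ell'}G+\mathbf1_{\{\iota\}}$ for all $\ell'$. So $\mathrm e^{-t}G_{I_t}$ is a submartingale up to time $\tau$ under every control. For the control of Step 1 this gives
\[
G_\kappa\le\rho(\iota)\,\E\,\mathrm e^{-\tau}\le\rho(\iota)(1-T_\kappa/2).
\]
Since $0\le1+\sum_{\kappa\neq\iota}q_\kappa(G_\kappa-G_\iota)$, we conclude that
\begin{equation}\label{budget}
\sum_{\kappa\ne\iota}q_\kappa T_\kappa\le2/\rho_0 .
\end{equation}
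Let $L$ have the matrix $a_{\ell,\iota}(x)$ and the measure $\sum_{\kappa\ne\iota}q_\kappa\nu_\kappa$. By \eqref{mom1} and \eqref{budget}, $L\in\LL(\theta,\Gamma)$ for a suitable $\Gamma$. The assertion follows from \eqref{exc}--\eqref{budget} if $\epsilon'\sum q_\kappa\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $\alpha_1=\alpha_*(d,\theta,\Gamma)$. Let $0\le\varpi\le1$ be equal to $1$ on $B_s$ and supported in $B_{s+r}$, with $|\D^j\varpi|\le Cr^{-j}$ for $j\le3$. We check \eqref{P} for $U=\varpi u_\iota$, with $H=CNr^{-3}$.

If $|z|>r$, it holds for every $L\in\LL$, because $|\D^2U|\le CNr^{-2}$. Let $|z|\le r$. For $x\notin B_{s+2r}$ take $L=\theta\Delta$, which gives $L(\delta_zU)(x)=0$. For $x\in B_{s+2r}$ take $L$ from Lemma \ref{LE}, and write
\[
\delta_zU=\varpi\,\delta_zu_\iota+(\delta_z\varpi)\,u_\iota(\cdot+z).
\]
On $\overline B_r(x)$, the Hessian of the last term is at most $CNr^{-3}|z|$. By the product rule,
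\[
|L(\varpi\,\delta_zu_\iota)-\varpi L(\delta_zu_\iota)|(x)\le Cr^{-2}\|\delta_zu_\iota\|_{C^1(\overline B_r(x))}\le CNr^{-2}|z|.
\]
Thus \eqref{P} holds, and Proposition \ref{PT} gives
\[
[\D^2u_\iota]_{\alpha,B_s}\le C(s'-s)^{-3}\big(1+\|u_\iota\|_{C^2(B_{s'})}\big)\le\tfrac12[\D^2u_\iota]_{\alpha,B_{s'}}+C(s'-s)^{-3-6/\alpha},
\]
where the last step is interpolation. The usual iteration over the radii \cite[Lemma 6.1]{Gi} yields $[\D^2u_\iota]_{\alpha,B_{1/4}}\le C$.
\end{proof}

\section{The mixed problem and proof of Theorem \ref{T4}}\label{sec4}

The gradient estimate below follows \cite{KM22}. For the Hessian we use a one-sided Bernstein function with a moving direction, in the spirit of Krylov's quasiderivatives \cite{Kr04}, so that the generators enter only through their signs.

\begin{proof}
For fixed generators, \eqref{s1} bounds all the Hessians, and \eqref{s1}--\eqref{s2} pass to weak-$*$ limits. So let $u$ be a $C^4$ solution of \eqref{pen}. Write $i=(\ell,\iota)$ and $\psi'=\psi_\varepsilon'(|\D u_i|^2-g_i^2)$. Apart from the discount term, the linearization of \eqref{pen} is
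\[
\A v_i=\tr[a_i\D^2v_i]-\langle b_i+2\psi'\D u_i,\D v_i\rangle-\sum_j\gamma_{ij}(v_i-v_j),
\]
where the numbers $\gamma_{ij}\ge0$ are the jump rates and the values of $\psi_\delta'$. Thus $\A v_i\le0$ at an interior maximum over $(x,i)$. We omit the index $i$ from now on. Using $\psi(s)\le s\psi'(s)$ for both penalties, and differentiating \eqref{pen} once, we get
\begin{equation}\label{b1}
\A u\le C-\psi'|\D u|^2,\qquad\A|\D u|^2\ge\theta|\D^2u|^2-C(1+|\D u|^2)-C\psi'|\D u| .
\end{equation}
Let $\varpi\in C_c^\infty(\set)$ with $0\le\varpi\le1$.

\emph{Step 1. The gradient.} Let $A=\max\{1,\max\varpi|\D u|\}$. For a constant $\mu>0$, maximize $\varpi^2|\D u|^2-\mu Au$ over all indices and over the support of $\varpi$. Suppose that $\varpi>0$ and $|\D u|^2\ge\Lambda^2+2$ at the maximum. Then $\psi'\ge1$ there, and \eqref{b1} gives
\[
0\ge(\mu-C)A\psi'|\D u|^2-C\mu A,
\]
with $C$ independent of $\mu$. Take $\mu=2C$. In all cases $\varpi|\D u|\le C$ at the maximum, so $A^2\le C+CA$. Hence $\D u$ is bounded on compact sets.

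\emph{Step 2. The upper bound.} Maximize $\varpi^2\partial_{ee}u+|\D u|^2$ over all indices, all unit vectors $e$ and the support of $\varpi$. Let the maximum be attained at $(x_0,i,e)$. It suffices to bound $\varpi^2\partial_{ee}u$ there, and we may assume that it is positive. Define
\[
\xi(x)=e+\tfrac12(\partial_ea_i)(x_0)\,a_i(x_0)^{-1}(x-x_0),\qquad V_j=\langle\D^2u_j\,\xi,\xi\rangle .
\]
Then $\Phi=\varpi^2|\xi|^{-2}V+|\D u|^2$ has a local maximum at $(x_0,i)$. All computations below are made at this point. With $p=|\D^2u\,e|$, the choice of $\xi$ gives
\[
\tr[a\D^2V]=\partial_{ee}\tr[a\D^2u]+O(|\D^2u|),\qquad\D V=\D\partial_{ee}u+O(p).
\]
Differentiate \eqref{pen} twice in the direction $e$, and discard the non-negative terms that contain $\psi''_\varepsilon$ or $\psi_\delta''$. This gives
\[
\A V\ge\psi'(2p^2-Cp-C)-C(1+|\D^2u|).
\]
We have $0<V\le p$, and $\D\Phi=0$ implies $\varpi^2|\D V|\le C|\D^2u|$. Together with \eqref{b1}, this yields
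\[
0\ge\A\Phi\ge\big(\theta|\D^2u|^2-C\varpi^{-1}|\D^2u|-C\big)+\psi'\big(2\varpi^2p^2-C\varpi p-C\big).
\]
Since $p\le|\D^2u|$, both brackets are positive when $\varpi p$ is large. Hence $\varpi p\le C$, which proves the first half of \eqref{s1}.

\emph{Step 3. The weighted bounds.} Fix $\ell$. The penalties are non-negative, so $\tr[a_{\ell,\kappa}\D^2u_{\ell,\kappa}]+(Q_\ell u_\ell)_\kappa\ge-C$ on compact sets. By Step 2,
\[
\theta|\D^2u_{\ell,\kappa}|\le Y_\kappa:=C+(Q_\ell u_\ell)_\kappa .
\]
The matrix $R_\ell$ is stochastic and $R_\ell Q_\ell=R_\ell-\Id$. Hence $R_\ell Y\le C$, which completes \eqref{s1}.

Step 2 also gives $|\D^2u_{\ell,\kappa}|\le C-\Delta u_{\ell,\kappa}$. We multiply the two bounds and integrate by parts, as in the duality estimate of \cite{PS}. Since $\langle\D u_{\ell,\kappa},\D Y_\kappa\rangle\le\frac12(Q_\ell|\D u_\ell|^2)_\kappa$,
\[
\theta\int\varpi|\D^2u_{\ell,\kappa}|^2\,\der x\le C\int_{\operatorname{supp}\varpi}Y_\kappa\,\der x+\frac12\int\varpi\,(Q_\ell|\D u_\ell|^2)_\kappa\,\der x .
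\]
Applying $R_\ell$ gives \eqref{s2}.

\emph{Step 4. Sharpness.} Let $\set=(-1,1)$, $m=1$ and $n=2$. Take $a=c=g=1$, $b=0$, $h=2$, and terminal costs $f_1=0$, $f_2=2$. State $2$ is absorbing, and the chain leaves state $1$ at rate $k-1$. Thus $R_1(1,1)=1/k$. The hypotheses of \cite{KM22} hold, with the strict subsolution $(0,\,2-(1-x^2)/4)$.

Let $s>0$ solve $(1+s)\sqrt k\tanh(\sqrt k\,s)=1$, so that $s\sim1/k$ as $k\to\infty$. The solution of \eqref{S} is $u_2=2$ and
\[
u_1(x)=2-(1+s)\frac{\cosh(\sqrt k\,x)}{\cosh(\sqrt k\,s)}\ \text{ for }|x|<s,\qquad u_1(x)=1-|x|\ \text{ for }|x|\ge s .
\]
On $(-s,s)$ we have $u_1\le1$, and hence $|u_1''|=k(2-u_1)\ge1/R_1(1,1)$. Moreover, $R_1(1,1)\int|u_1''|^p\,\der x\ge2sk^{p-1}$, which is unbounded in $k$ when $p>2$.
\end{proof}

\appendix
\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma \ref{LH}}\label{app1}

\begin{proof}
Fix $x_0\in B_{3/4}$. It suffices to show that, for a large $A=A(d,\theta,\Lambda)$,
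\[
u_\iota(x)-u_\iota(y)-A|x-y|^{1/2}-128|x-x_0|^2\le0\quad\text{on }\overline B_1\times\overline B_1\times\II .
\]
Suppose that there is a positive maximum at $(x,y,\iota)$. Then $|x-x_0|<\frac18$ and $0<t:=|x-y|<4/A^2$, so $x$ and $y$ are interior points. Put $e=(x-y)/t$ and $M=\frac12t^{-3/2}(\Id-\frac32e\otimes e)$. For all $\xi,\xi'\in\R^d$,
\begin{equation}\label{il}
\langle\D^2u_\iota(x)\xi,\xi\rangle-\langle\D^2u_\iota(y)\xi',\xi'\rangle\le A\langle M(\xi-\xi'),\xi-\xi'\rangle+256|\xi|^2 .
\end{equation}
Let $\ell$ be a minimizer in \eqref{B} at $(y,\iota)$, and put $\Sigma=(a_{\ell,\iota}-\frac\theta2e\otimes e)^{1/2}$, which is Lipschitz. Apply \eqref{il} to $(e,-e)$ with weight $\theta/2$, and to corresponding columns of $\Sigma(x)$ and $\Sigma(y)$. The sum is
\[
\tr[a_{\ell,\iota}\D^2u_\iota](x)-\tr[a_{\ell,\iota}\D^2u_\iota](y)\le-\tfrac\theta2At^{-3/2}+CAt^{1/2}+C.
\]
The two gradients are bounded by $At^{-1/2}+C$, and $(Q_\ell(u(x)-u(y)))_\iota\le0$. So \eqref{B} gives $0\le-\frac\theta2At^{-3/2}+CAt^{-1/2}+C$. This is false for large $A$, since $t<4/A^2$.
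\end{proof}

\subsection{Proof of Lemma \ref{LW}}\label{app2}

We use sliding paraboloids, as in \cite{Sa}. We also use the covering lemma of Krylov and Safonov, in the form of \cite[Lemma 2.1]{IS}. Let $E\subset F\subset B_1$ be open and $\delta\in(0,1)$. Suppose that $|E|\le(1-\delta)|B_1|$, and that every ball $B\subset B_1$ with $|B\cap E|>(1-\delta)|B|$ lies in $F$. Then $|E|\le(1-c_d\delta)|F|$.

\begin{proof}
By scaling, take $R=\eta=1$. Choose $p\ge1$ with $\theta p^2/4-2p\Gamma\ge1$. Put $A=3\mathrm e^{4p}$ and $\varphi=A(\mathrm e^{-p|x|^2}-\mathrm e^{-4p})$. Convexity of the exponential gives
\[
\mathrm e^{-p|x+y|^2}\ge\mathrm e^{-p|x|^2}\big(1-2p\langle x,y\rangle-p|y|^2\big).
\]
Hence, for every $L\in\LL$,
\[
L\varphi(x)\ge A\mathrm e^{-p|x|^2}(4\theta p^2|x|^2-2p\Gamma)\ge3\quad\text{for }\tfrac14\le|x|\le2 .
\]
We have $\varphi\ge2$ in $B_1$ and $\varphi\le0$ outside $B_2$. So $v-\varphi$ attains its minimum over $\R^d$ at some $x_1\in B_2$, where $v(x_1)\le A$ and $Lv\ge L\varphi$ for all $L$. It follows that $|x_1|<\frac14$.

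For $\xi\in\overline B_{1/4}$, let $x$ minimize $v(x)+4A|x-\xi|^2$ over $\R^d$. Comparison with $x_1$ gives $v(x)\le2A$ and $|x-\xi|^2\le\frac12$, so $x\in B_1$. The matrix $N=\D^2v(x)+8A\,\Id$ is non-negative. Since the minimum is global, $Lv(x)\ge\theta\tr N-8A\Gamma$ for all $L$. Thus $\tr N\le C$.

The map $x\mapsto x+\D v(x)/(8A)$ sends the set of these minimizers onto $\overline B_{1/4}$, and its Jacobian is bounded on that set. By the area formula,
\[
|\{v\le2A\}\cap B_1|\ge\delta|B_1|,\qquad\delta=\delta(d,\theta,\Gamma)\in(0,1).
\]
For $t\ge1$, apply this estimate to $v/t$, rescaled to any ball $B\subset B_1$ that meets $\{v\le t\}$. It shows that $E=\{v>2At\}\cap B_1$ and $F=\{v>t\}\cap B_1$ satisfy the hypotheses of the covering lemma. Iteration over $t=(2A)^j$ proves the assertion.
\end{proof}

\subsection{Verification of the examples}\label{app3}

In \eqref{e1}, $|Qv|+|v|$ is comparable to $|\overline Qv|+|v|$ for every $Q\in\QQ(x)$, and \eqref{G1}--\eqref{G2} follow.

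In \eqref{e2}, order the states so that $v_1\ge\dots\ge v_n$, and put $\phi_{\iota\kappa}=\omega(\iota,\kappa)|v_\iota-v_\kappa|$. Row $\iota$ of any $Q\in\QQ(x)$ gives
\[
\Lambda^{-1}\sum_{\kappa>\iota}\phi_{\iota\kappa}\le|Qv|+\Lambda\sum_{\kappa<\iota}\phi_{\kappa\iota}.
\]
By induction on $\iota$, $|Qv|$ is comparable to $\max\phi_{\iota\kappa}$, with constants that depend only on $n$ and $\Lambda$. Again \eqref{G1}--\eqref{G2} follow.

\end{document}
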